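# On the Logic Programming Semantics of Finite Argumentation Frameworks with Acyclic Supports: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfano, Greco, Parisi and Trubitsyna (2020) associate a logic program with each of nine kinds of finite argumentation framework with acyclic supports. Their main theorem states that the complete extensions correspond to the Partial Stable Models (PSMs) of the program. We give a short proof that treats the nine kinds together. Its core is that the elements left undefeated by a set solve a fixpoint equation of the program, and that acyclicity allows only one solution.

Read literally, the original statement has counterexamples, which we exhibit. We prove it after two repairs to the definitions: derived attacks must compose, and acceptability must take undecided attacks and supports into account. The recursive definitions given in that paper need neither repair. For one framework (AFRAD) the recursion can have several solutions, and we then admit all of them.

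**Keywords:** abstract argumentation, partial stable models, alternating fixpoints

## 1 Introduction

An abstract Argumentation Framework (AF) describes a debate by a directed graph whose nodes are arguments and whose edges are attacks (Dung 1995). Later proposals add *supports* between arguments (Nouioua and Risch 2011; Villata et al. 2012), attacks on attacks (Baroni et al. 2011; Cayrol et al. 2017), or both (Gottifredi et al. 2018; Cayrol et al. 2018). Each proposal specifies which elements a set *defeats* and which elements are *acceptable* with respect to it. A logic program can compute both sets by one operation.

**Example 1.** A $\mathtt{strike}$ attacks the availability of a $\mathtt{crew}$, the crew is necessary for a $\mathtt{flight}$, and the flight attacks the option of going by $\mathtt{train}$. The corresponding program is
$$\mathtt{strike}\leftarrow,\qquad \mathtt{crew}\leftarrow\neg\mathtt{strike},\qquad \mathtt{flight}\leftarrow\mathtt{crew},\qquad \mathtt{train}\leftarrow\neg\mathtt{flight}.$$
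Evaluate the negative literals in $S=\{\mathtt{strike}\}$ and take the least model. The result is $\{\mathtt{strike},\mathtt{train}\}$, the set of arguments that $S$ does not defeat. Applying the operation again to this result gives the arguments acceptable with respect to $S$. □

Wu et al. (2009) identified complete extensions with PSMs in the case of AFs, and Caminada et al. (2015) examined further semantics. Alfano et al. (2020) extended the correspondence to eight more frameworks. Their proof rewrites the defeated and acceptable sets framework by framework, argues two inclusions for one framework, and treats the others by analogy. Alfano et al. (2024) start from recursive definitions and allow support cycles; their proof for bipolar frameworks again argues two inclusions. Nouioua and Boutouhami (2023) relate frameworks with necessities to logic programs. Tang (2025) relates extensions of higher-order frameworks to three-valued labellings by unfolding support chains.

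Our tools are classical. Acceptability in an AF is the square of the "not attacked" operator (Dung 1995). PSMs are alternating fixpoints of the operator of Gelfond and Lifschitz (1988); see Przymusinski (1990), Van Gelder (1993) and Denecker et al. (2000). Strass (2013) connects AFs and programs through their operators, and this is the closest precedent for our method. The use of positive acyclicity goes back to Fages (1994).

**Contributions.** For finite frameworks with acyclic supports, we obtain the following.

- We prove the correspondence for all nine frameworks (Theorems 1 and 2; Theorems 2, 4, 6, 8, 9 and 10 of Alfano et al. 2020). The proof uses no earlier correspondence result, not even the one for AFs.
- Theorem 1 uses two repaired definitions, marked (R1) and (R2) below. Examples 2 and 3 show that the statement is false without them. Theorem 2 uses the original recursive definitions and admits every solution when there are several. Example 4 shows why this is needed.

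**AF-based frameworks.** Besides AF, the nine frameworks are the following.

| | no supports | necessary supports | deductive supports |
|---|---|---|---|
| only arguments are targets | AF | AFN | AFD |
| recursive; an attack is independent of its source | RAF | RAFN | RAFD |
| recursive; an attack falls with its source | AFRA | ASAF | AFRAD |

## 2 Preliminaries

We follow the formulations of Alfano et al. (2020), except where indicated. A framework $\Delta$ has a finite set $U$ of *elements*, and $\overline S$ stands for $U\setminus S$. Every $S\subseteq U$ has a defeated set $Def(S)$ and an acceptable set $Acc(S)$. We write
$$N(S)=\overline{Def(S)}.$$
A set $S$ is a *complete extension* if $S\subseteq N(S)$ and $S=Acc(S)$. Its *completion* is $\widehat S=S\cup\{\neg X\mid X\in Def(S)\}$. The set of completions of complete extensions is $\widehat{\mathcal{CO}(\Delta)}$.

### 2.1 Argumentation Frameworks

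An AF is a pair $\langle A,\Omega\rangle$ with $\Omega\subseteq A\times A$, and $U=A$. The set $Def(S)$ consists of the arguments attacked by a member of $S$. The set $Acc(S)$ consists of the arguments all of whose attackers lie in $Def(S)$.

### 2.2 Bipolar Argumentation Frameworks

An AFN $\langle A,\Omega,\Gamma\rangle$ also has an acyclic support relation $\Gamma\subseteq A\times A$, written $\Rightarrow$, with reflexive and transitive closure $\Rightarrow^*$. Two rules derive new attacks. An attack on $d$ extends to whatever $d$ supports (a *supported* attack). An attack from $c$ is inherited by whatever $c$ supports (a *mediated* attack).

**(R1)** We allow the rules to be applied to attacks that are themselves derived. The resulting relation is
$$\Omega_n=\{(a,b)\mid \exists (c,d)\in\Omega .\ c\Rightarrow^* a\ \wedge\ d\Rightarrow^* b\}.$$

The sets $Def$ and $Acc$ are those of the AF $\Delta_n=\langle A,\Omega_n\rangle$. Such composed attacks were already considered by Cayrol and Lagasquie-Schiex (2013).

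An AFD $\langle A,\Omega,\Gamma\rangle$ has the semantics of the AFN $\langle A,\Omega,\Gamma^{-1}\rangle$. Its derived AF is denoted by $\Delta_d$.

### 2.3 Recursive Bipolar Argumentation Frameworks

A recursive bipolar framework is a tuple $\langle A,\Sigma,\Pi,\mathbf s,\mathbf t\rangle$. Here $U$ is the disjoint union of the arguments $A$, the attacks $\Sigma$ and the supports $\Pi$. Each attack or support has a source in $A$, given by $\mathbf s$, and a target in $U$, given by $\mathbf t$. The letter $\alpha$ ranges over $\Sigma$ and $\beta$ over $\Pi$. Write $\Rightarrow_S$ for the relation $\{(\mathbf s(\beta),\mathbf t(\beta))\mid\beta\in S\}$. The relation $\Rightarrow_U$ is assumed to be acyclic.

**RAFN.** Write $a\ \mathtt{att}_S\ X$ if some $\alpha\in S$ has $\mathbf s(\alpha)=a$ and $\mathbf t(\alpha)\Rightarrow_S^*X$. Then

- $Def(S)=\{X\mid \exists a\in A\cap S.\ a\ \mathtt{att}_S\ X\}$;
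- $Acc(S)=\{X\mid \text{every } a \text{ with } a\ \mathtt{att}_{N(S)}\ X \text{ is in } Def(S)\}$.

**ASAF.** Write $\alpha\ \mathtt{def}_S\ X$ if $\mathbf t(\alpha)\Rightarrow_S^*X$, or if $X\in\Sigma$ and $\mathbf t(\alpha)\Rightarrow_S^*\mathbf s(X)$. (The restriction to $X\in\Sigma$ follows Example 5 and Definition 8 of Alfano et al. 2020.) Then

- $Def(S)=\{X\mid \exists \alpha\in S.\ \alpha\ \mathtt{def}_S\ X\}$;
- $Acc(S)=\{X\mid \text{every } \alpha \text{ with } \alpha\ \mathtt{def}_{N(S)}\ X \text{ is in } Def(S)\}$.

**(R2)** In both definitions of $Acc(S)$, Alfano et al. (2020) print the subscript $S$ where we have $N(S)$. With $N(S)$, a chain of interactions leading to $X$ is harmless only once some part of it is defeated. This is the idea behind acceptability in Gottifredi et al. (2018).

RAF and AFRA are the cases $\Pi=\emptyset$ of RAFN and ASAF; for these we obtain exactly the original definitions. RAFD and AFRAD are recalled in Section 4.

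In the seven frameworks defined so far, $X\notin Acc(S)$ says precisely that $X\in Def(N(S))$. Hence
$$Acc(S)=N(N(S)).\tag{1}$$

### 2.4 Partial Stable Models

A *program* $P$ is a finite set of rules $X\leftarrow\psi$, where $\psi$ is built from literals by $\wedge$ and $\vee$. It is *normal* if every body is a conjunction of literals. It is *tight* if its positive dependency graph is acyclic; this graph has an edge from $Y$ to $X$ when $Y$ occurs unnegated in a body for $X$.

For sets of atoms $I,J$, write $(I,J)\models\psi$ if $\psi$ holds when each positive literal $Y$ is read as $Y\in I$ and each negative literal $\neg Y$ as $Y\notin J$. Put
$$F_P(I,J)=\{X\mid (I,J)\models\psi\text{ for some rule } X\leftarrow\psi \text{ of } P\}.$$
This operator is monotone in $I$ and antimonotone in $J$. Let $G_P(J)$ be the least solution of $I=F_P(I,J)$. For normal $P$, it is the least model of the Gelfond–Lifschitz reduct of $P$ by $J$.

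A *PSM* of a normal program is given by its true atoms $T$ and its non-false atoms $W$, subject to
$$T\subseteq W,\qquad T=G_P(W),\qquad W=G_P(T).$$
We identify it with the set of literals $T\cup\{\neg X\mid X\notin W\}$. These are the three-valued stable models of Przymusinski (1990). They need not be maximal, in agreement with Example 6 of Alfano et al. (2020).

**Propositional programs.** Suppose that the bodies of $P$ are conjunctions of clauses. As in Alfano et al. (2020), replace each clause $K=\ell_1\vee\ell_2$ by $\neg z_K$, where $z_K$ is a fresh atom, and add the rule $z_K\leftarrow\ell_1^c\wedge\ell_2^c$. Here $\ell^c$ is the literal complementary to $\ell$. This gives a normal program $P'$. The set $\mathcal{PS}(P)$ consists of the PSMs of $P'$ with the fresh atoms removed.

## 3 A Fixpoint Approach

We first recall the programs of Alfano et al. (2020).

**Definition 1.** The program $P_\Delta$ has one rule for each $X\in U$, with the body shown below. The conjunct $\varphi(X)$ is $\mathbf s(X)$ if $X\in\Sigma$, and is omitted otherwise.

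| $\Delta$ | body of the rule for $X$ |
|---|---|
| AF | $\bigwedge_{(b,X)\in\Omega}\neg b$ |
| AFN | $\bigwedge_{(b,X)\in\Omega}\neg b\ \wedge\ \bigwedge_{(c,X)\in\Gamma}c$ |
| AFD | $\bigwedge_{(b,X)\in\Omega}\neg b\ \wedge\ \bigwedge_{(X,c)\in\Gamma}c$ |
| RAF, RAFN | $\bigwedge_{\mathbf t(\alpha)=X}(\neg\alpha\vee\neg\mathbf s(\alpha))\ \wedge\ \bigwedge_{\mathbf t(\beta)=X}(\neg\beta\vee\mathbf s(\beta))$ |
| AFRA, ASAF | $\varphi(X)\ \wedge\ \bigwedge_{\mathbf t(\alpha)=X}\neg\alpha\ \wedge\ \bigwedge_{\mathbf t(\beta)=X}(\neg\beta\vee\mathbf s(\beta))$ |
| RAFD | $\bigwedge_{\mathbf t(\alpha)=X}(\neg\alpha\vee\neg\mathbf s(\alpha))\ \wedge\ \bigwedge_{\mathbf s(\beta)=X}(\neg\beta\vee\mathbf t(\beta))$ |
| AFRAD | $\varphi(X)\ \wedge\ \bigwedge_{\mathbf t(\alpha)=X}\neg\alpha\ \wedge\ \bigwedge_{\mathbf s(\beta)=X}(\neg\beta\vee\mathbf t(\beta))$ |

We write $F$ and $G$ for the operators of $P_\Delta$.

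*Except possibly for an AFRAD, $P_\Delta$ is tight.* Its positive edges form the acyclic support relation or its converse, together with the edges from $\mathbf s(\alpha)$ to $\alpha$ in an AFRA or ASAF. The latter edges lie on no cycle, because in those two frameworks no edge leaves an attack.

*The program $P'_\Delta$ is always tight.* No positive edge leaves a fresh atom. The positive edges between original atoms either form $\Gamma$ or $\Gamma^{-1}$, or all go from $A$ to $\Sigma$.

The first lemma is the elementary fact underlying the theorem of Fages (1994). The second uses it to remove the fresh atoms.

**Lemma 1.** *If $P$ is tight, then $G_P(J)$ is the only solution of $I=F_P(I,J)$.*

**Lemma 2.** *For each of the nine frameworks, $\mathcal{PS}(P_\Delta)$ is given by the pairs $T\subseteq W\subseteq U$ such that $T=F(T,W)$ and $W=F(W,T)$.*

The third lemma contains all the reasoning about attacks and supports. For an AFN, let $S^\downarrow=\{c\mid \exists a\in S.\ c\Rightarrow^*a\}$. For an AFD use the same definition with $\Gamma$ reversed, and in all other frameworks let $S^\downarrow=S$.

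**Lemma 3.** *Let $\Delta$ be an AF, AFN, AFD, RAF, AFRA, RAFN or ASAF. Then $N(S)=G(S^\downarrow)$ for every $S\subseteq U$.*

By (1), acceptability is then obtained by applying $G$ twice, so the definition of a complete extension turns into that of a PSM.

**Theorem 1.** *Let $\Delta$ be a finite AF, AFN, AFD, RAF, AFRA, RAFN or ASAF with acyclic supports, defined with (R1) and (R2). Then $\widehat{\mathcal{CO}(\Delta)}=\mathcal{PS}(P_\Delta)$.*

### 3.1 Bipolar AFs

Applying Theorem 1 both to an AFN $\Delta$ and to the AF $\Delta_n$ gives $\mathcal{PS}(P_\Delta)=\mathcal{PS}(P_{\Delta_n})$. The same holds for an AFD and $\Delta_d$. The next example shows that the theorem fails if the derivation rules apply only to attacks in $\Omega$.

**Example 2.** Let $c$ and $d$ attack each other, and let $c\Rightarrow a$ and $d\Rightarrow b$. Without (R1), the derived attacks are $(c,b)$, $(d,a)$, $(a,d)$ and $(b,c)$. The set $\{a,b\}$ is then conflict-free and defeats $c$ and $d$, so it is a complete extension. But $P_\Delta$ contains $a\leftarrow c$ as the only rule for $a$, so $\{a,b,\neg c,\neg d\}$ is not a PSM. Reversing the supports gives a counterexample for AFDs. □

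### 3.2 Recursive BAFs with Necessary Supports

The theorem also fails without (R2), for both ASAF and RAFN.

**Example 3.** Let $A=\{a,b,c\}$. Let $\alpha$ be an attack from $a$ to $b$, $\beta$ a support from $b$ to $c$, and $\gamma$ an attack from $c$ to $\beta$. The ASAF program is
$$a\leftarrow,\quad \alpha\leftarrow a,\quad b\leftarrow\neg\alpha,\quad c\leftarrow\neg\beta\vee b,\quad \beta\leftarrow\neg\gamma,\quad \gamma\leftarrow c.$$
By Lemma 2, $\{a,\alpha,\neg b\}$ is a PSM. The set $S=\{a,\alpha\}$ contains no support, so no attack is related to $c$ by $\mathtt{def}_S$. Without (R2), therefore, $c\in Acc(S)\setminus S$ and $S$ is not complete. For the RAFN, the same argument applies to the PSM $\{a,\alpha,\gamma,\neg b\}$. □

## 4 Recursive BAFs with Deductive Supports

Alfano et al. (2020) define RAFD and AFRAD by recursion. For an RAFD, the sets $D=Def(S)$ and $C=Acc(S)$ are specified as follows.

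- $X\in D$ iff some $\alpha\in S$ has $\mathbf t(\alpha)=X$ and $\mathbf s(\alpha)\in S$, or some $\beta\in S$ has $\mathbf s(\beta)=X$ and $\mathbf t(\beta)\in D$.
- $X\in C$ iff every $\alpha$ with $\mathbf t(\alpha)=X$ has $\alpha\in D$ or $\mathbf s(\alpha)\in D$, and every $\beta$ with $\mathbf s(\beta)=X$ has $\beta\in D$ or $\mathbf t(\beta)\in C$.

For an AFRAD they are specified as follows.

- $X\in D$ iff $X\in\Sigma$ and $\mathbf s(X)\in D$, or some $\alpha\in S$ has $\mathbf t(\alpha)=X$, or some $\beta\in S$ has $\mathbf s(\beta)=X$ and $\mathbf t(\beta)\in D$.
- $X\in C$ iff $\mathbf s(X)\in C$ in case $X\in\Sigma$, every $\alpha$ with $\mathbf t(\alpha)=X$ is in $D$, and every $\beta$ with $\mathbf s(\beta)=X$ has $\beta\in D$ or $\mathbf t(\beta)\in C$.

Compare these conditions with Definition 1. In each case, the first says that some clause in the body for $X$ fails in $(\overline D,S)$. The second says that every clause holds in $(C,\overline D)$. Thus the recursions are
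$$\overline D=F(\overline D,S),\qquad C=F(C,\overline D).\tag{2}$$
The recursive sets that Alfano et al. (2020) introduce for AFN, AFD, RAFN and ASAF (their Definitions 2, 4, 6 and 8) are also instances of (2).

If $P_\Delta$ is tight, Lemma 1 shows that (2) determines $D$ and $C$. For an AFRAD it may not.

**Example 4.** Take one argument $a$, an attack $\alpha$ from $a$ to itself, and a support $\beta$ from $a$ to $\alpha$. The supports are acyclic, and the AFRAD program is
$$a\leftarrow\neg\alpha\wedge(\neg\beta\vee\alpha),\qquad\alpha\leftarrow a,\qquad\beta\leftarrow.$$
For $S=\{\beta\}$, both $D=\emptyset$ and $D=\{a,\alpha\}$ solve the recursion. By Lemma 2, both $\{\beta\}$ and $\{\beta,\neg a,\neg\alpha\}$ are in $\mathcal{PS}(P_\Delta)$. Hence no single choice of $Def(\{\beta\})$ makes the correspondence true. □

We therefore admit every solution. Call $S$ *recursively complete with defeated set $D$* if $S\cap D=\emptyset$ and (2) holds with $C=S$. Its completion is $S\cup\{\neg X\mid X\in D\}$. For RAFD and AFRAD, $\widehat{\mathcal{CO}(\Delta)}$ denotes the set of these completions. This agrees with the original definition whenever the recursions have unique solutions, and in particular for every RAFD.

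**Theorem 2.** *Let $\Delta$ be a finite framework of any of the nine kinds, with acyclic supports. Then $\mathcal{PS}(P_\Delta)$ is the set of completions of recursively complete sets. In particular, $\widehat{\mathcal{CO}(\Delta)}=\mathcal{PS}(P_\Delta)$ for every RAFD and, with all solutions of (2) admitted, for every AFRAD.*

The other semantics are selected from the complete extensions in the usual way. The corresponding classes of PSMs are selected by the same conditions.

| extension | PSM | condition |
|---|---|---|
| grounded | well-founded | least |
| preferred | maximal-stable | maximal |
| stable | total stable | maximal, with nothing undecided |
| semi-stable | least-undefined | maximal, with a minimal undecided set |
| ideal | max-deterministic | greatest among those contained in all maximal ones |

**Corollary 1.** *Let $\Delta$ be as in Theorem 1, or a finite RAFD or AFRAD with acyclic supports and tight $P_\Delta$. Then completion maps each class of extensions in the table onto the corresponding class of PSMs.*

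For the remaining AFRADs, Theorem 2 gives the same conclusion provided extensions are compared through their completions.

## 5 Discussion and Future Work

The proof has one combinatorial step: splitting off the last edge of a path, in Lemma 3. This step also occurs in Alfano et al. (2020) and Tang (2025). The saving comes from applying it once, to an arbitrary set, and then appealing to uniqueness. Identity (1) makes a separate analysis of acceptable sets unnecessary. Conflict-freeness is simply the condition $T\subseteq W$.

The auxiliary Theorems 1, 3, 5 and 7 of Alfano et al. (2020) become consequences, under (R1) and (R2). Indeed, let $S$ be complete in the setting of Theorem 1. By Theorems 1 and 2, the sets $D=Def(S)$ and $C=Acc(S)$ solve (2), and by Lemma 1 they are its only solution.

One could also normalize $P_\Delta$ by distributing conjunctions over disjunctions, with no fresh atoms. This leaves $F$ unchanged, so for tight $P_\Delta$ it gives the same PSMs. For a non-tight AFRAD, the correspondence then holds with $D$ the greatest solution in (2) and $C$ the least, because these choices give $\overline D=G(S)$ and $C=G(\overline D)$.

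We have not treated cyclic supports (Alfano et al. 2024) or the supports with several sources of Cayrol et al. (2018). It would be of interest to find the analogue of Lemma 3 in those settings.

## Appendix A: Proofs

**Lemma 1** (uniqueness for tight programs).

*Proof.* List the atoms in a topological order of the positive dependency graph. With $J$ fixed, the equation determines whether $X\in I$ from the membership in $I$ of earlier atoms. □

**Lemma 2** (PSMs as solutions of two equations).

*Proof.* Let $F'$ be the operator of the tight program $P'_\Delta$. By Lemma 1, its PSMs are the pairs $T'\subseteq W'$ with $T'=F'(T',W')$ and $W'=F'(W',T')$. Put $T=T'\cap U$ and $W=W'\cap U$. At a fresh atom $z_K$, the two equations read
$$z_K\in T'\iff (W,T)\not\models K,\qquad z_K\in W'\iff (T,W)\not\models K.$$
They determine the fresh atoms from $T$ and $W$. They also give $\neg z_K$ the same value as $K$, both in $(T',W')$ and in $(W',T')$. So the equations at the atoms of $U$ become $T=F(T,W)$ and $W=F(W,T)$.

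Finally, if $T\subseteq W$, then $(T,W)\models K$ implies $(W,T)\models K$, so $z_K\in T'$ implies $z_K\in W'$. Hence $T'\subseteq W'$ iff $T\subseteq W$. □

**Lemma 3** ($N(S)=G(S^\downarrow)$).

*Proof.* Every clause of $P_\Delta$ has at most one positive literal. Fix $J\subseteq U$, and consider the clauses in the body for $X$ whose negated atoms all lie in $J$. Say that $J$ *blocks* $X$ if one of them has no positive literal. Write $Y\to_J X$ if one of them has the positive literal $Y$. A body fails exactly when one of its clauses fails, so
$$X\notin F(I,J)\iff J\text{ blocks }X,\ \text{ or }\ Y\to_JX\text{ for some }Y\notin I.$$

Let $R(J)$ be the set of elements reachable from a blocked element by a $\to_J$-path, possibly of length zero. Splitting off the last edge gives
$$X\in R(J)\iff J\text{ blocks }X,\ \text{ or }\ Y\to_JX\text{ for some }Y\in R(J).$$
Thus $\overline{R(J)}$ solves $I=F(I,J)$, and Lemma 1 gives $\overline{R(J)}=G(J)$.

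It remains to observe that $Def(S)=R(S^\downarrow)$.

- *AF, AFN and, by reversal, AFD.* The set $S^\downarrow$ blocks $d$ iff some $(c,d)\in\Omega$ has $c\Rightarrow^*a$ for an $a\in S$. The edges are the supports. So $R(S^\downarrow)$ is the set of arguments attacked by $S$ in $\Omega_n$.
- *RAF and RAFN.* The blocked elements are the $\mathbf t(\alpha)$ with $\alpha,\mathbf s(\alpha)\in S$, and $\to_S$ is $\Rightarrow_S$. This is the definition of $Def(S)$.
- *AFRA and ASAF.* The blocked elements are the $\mathbf t(\alpha)$ with $\alpha\in S$. The edges are those of $\Rightarrow_S$ and those from $\mathbf s(X)$ to $X$ for $X\in\Sigma$. An edge of the second kind can only come last in a path, since no edge leaves an attack. Paths without and with such an edge are the two cases of $\mathtt{def}_S$. □

**Theorem 1** (the seven frameworks of Section 2).

*Proof.* Every value $I=G(J)$ satisfies $I^\downarrow=I$. This needs checking only for AFN and AFD, where it holds because $I=F(I,J)$ contains the positive body atoms of each of its members. By (1) and Lemma 3,
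$$N(S)=G(S^\downarrow),\qquad Acc(S)=G(G(S^\downarrow)).$$
If $S=Acc(S)$ or $S=G(G(S))$, then $S$ is a value of $G$, and so $S^\downarrow=S$. Therefore $S$ is complete with $N(S)=W$ if and only if
$$S\subseteq W,\qquad W=G(S),\qquad S=G(W).$$
As $P_\Delta$ is tight, Lemmas 1 and 2 show that these conditions describe $\mathcal{PS}(P_\Delta)$. □

**Theorem 2** (the recursive definitions).

*Proof.* Put $T=S=C$ and $W=\overline D$. Then $S\cap D=\emptyset$ becomes $T\subseteq W$, and (2) becomes the pair of equations in Lemma 2. □

**Corollary 1** (the other semantics).

*Proof.* A complete extension $S$ has $N(S)=G(S)$, by the proof of Theorem 1 or by (2) and Lemma 1. The operator $G$ is antimonotone because $F$ is antimonotone in its second argument. So complete extensions satisfy $S_1\subseteq S_2$ iff $\widehat{S_1}\subseteq\widehat{S_2}$. By Theorems 1 and 2, completion is therefore an order isomorphism onto $\mathcal{PS}(P_\Delta)$, and it preserves the set of undecided elements. Every condition in the table depends only on the order and on that set. □
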